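\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Alada Revisited: A One-Inequality Convergence Proof for
Memory-Efficient Matrix Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the convergence theorem for Alada, the
memory-efficient adaptive momentum method of He et al., with the original
assumptions and constants and for every step-size. The proof telescopes a single
inequality, as the textbook analysis of stochastic gradient descent does, with a
quadratic model of the objective in place of the objective itself. It needs no
separate estimate of how well the momentum tracks the gradient. It also shows
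that, whenever the original bound is informative, three of its five terms and its
dependence on the second decay parameter can be removed.
\end{abstract}

\begin{IEEEkeywords}
Adaptive momentum methods, nonconvex stochastic optimization, Lyapunov analysis
\end{IEEEkeywords}

\section{Introduction}
This note concerns the minimization of an expected loss with a matrix argument,
\begin{equation}\label{eq:problem}
  \min_{X\in\mathbb{R}^{m\times n}} f(X)=\E_{\xi\sim\mathcal{D}}[F(X;\xi)],
\end{equation}
given gradients of $F$ at samples from a distribution $\mathcal{D}$. Fitting one
weight matrix of a neural network is a typical instance.

Adam~\cite{adam} solves \eqref{eq:problem} by rescaling a moving average of
gradients with an $m\times n$ estimate of their second moment.
Adafactor~\cite{adafactor} saves memory by keeping that estimate in rank-one
form. Alada, due to He et al.~\cite{alada}, refreshes the two factors in turn and
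fits them to the squared momentum. The main theorem of~\cite{alada} bounds the
average squared gradient norm along its iterates.

The obstacle in proving such a theorem is that the rescaling depends on the
current sample, so the search direction is biased. The shortest remedy we know is
that of Guo et al.~\cite{guo}, which couples two recursions. One bounds the change
in $f$ in terms of the error between momentum and gradient. The other controls
that error as the gradient moves.

We show that one recursion is enough. For an iterate $X$, a momentum $M$ and a
suitable constant $c>0$, consider
\begin{equation}\label{eq:model}
  f(X)-c\langle\nabla f(X),M\rangle+\frac{c}{2}\|M\|^2 .
\end{equation}
Functions of this shape are known from the study of the heavy-ball
method~\cite{gadat}. With the weights in \eqref{eq:model}, the function is a
quadratic upper model of $f(X-cM)$ when $c$ is small, so it is bounded below. It
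equals $f(X_0)$ at the start, so there is no initial error to estimate. It is
also affine in $\nabla f(X)$, so the motion of the gradient costs one application
of the Cauchy--Schwarz inequality. These three facts give a two-term bound for
small step-sizes. For all other step-sizes the bound of~\cite{alada} exceeds
$\sup_X\|\nabla f(X)\|^2$ and holds automatically.

\paragraph*{Notation}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean (Frobenius)
inner product and norm, and $\|A\|_\infty$ for the largest absolute entry of $A$.
The product $\odot$ acts entry by entry. So do squares, square roots, quotients,
inequalities and the addition of a scalar to a matrix.

\section{Preliminaries on Alada}
We recall Algorithm~2 of~\cite{alada}. Fix $X_0\in\mathbb{R}^{m\times n}$,
$\beta_1,\beta_2\in(0,1)$ and $\epsilon>0$. Let $\xi_0,\xi_1,\dots$ be independent
samples from $\mathcal{D}$, and put $G_t=\nabla F(X_t;\xi_t)$. Starting from
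$M_0=0$, iteration $t\ge0$ computes
\begin{equation}\label{eq:first}
\begin{gathered}
  M_{t+1}=\beta_1M_t+(1-\beta_1)G_t,\\
  \tilde M_{t+1}=\frac{M_{t+1}}{1-\beta_1^{t+1}},\qquad
  V_{t+1}=\tilde M_{t+1}^2 .
\end{gathered}
\end{equation}
The factors $p_0\in\mathbb{R}^m$ and $q_0\in\mathbb{R}^n$ have all entries equal
to $\sqrt{v_0}$, where $v_0=\|G_0\|^2/(mn)$. Each iteration changes one factor and
keeps the other:
\begin{equation}\label{eq:factors}
\begin{cases}
  p_{t+1}=\beta_2p_t+(1-\beta_2)\dfrac{V_{t+1}q_t}{\|q_t\|^2+\epsilon},
    & t\text{ even},\\[2ex]
  q_{t+1}=\beta_2q_t+(1-\beta_2)\dfrac{V_{t+1}^\top p_t}{\|p_t\|^2+\epsilon},
    & t\text{ odd}.
\end{cases}
\end{equation}
With $U_t=p_tq_t^\top$ and a step-size $\eta_t$, the iteration ends with
\begin{equation}\label{eq:step}
\begin{gathered}
  \tilde U_{t+1}=\frac{U_{t+1}-\beta_2^{t+1}v_0}{1-\beta_2^{t+1}},\\
  X_{t+1}=X_t-\eta_t\frac{\tilde M_{t+1}}{\sqrt{\tilde U_{t+1}+\epsilon}} .
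\end{gathered}
\end{equation}

\section{Convergence}
The hypotheses are those of~\cite{alada}.

\begin{assumption}\label{as:lower}
There is $f_*\in\mathbb{R}$ with $f(X)\ge f_*$ for all $X$.
\end{assumption}

\begin{assumption}\label{as:oracle}
For all $X$ we have $\E_{\xi\sim\mathcal{D}}[\nabla F(X;\xi)]=\nabla f(X)$, and
there is $G>0$ with $\|\nabla F(X;\xi)\|_\infty\le G$ for all $X$ and $\xi$.
\end{assumption}

\begin{assumption}\label{as:smooth}
There is $L>0$ with $\|\nabla f(X')-\nabla f(X)\|\le L\|X'-X\|$ for all $X$ and
$X'$.
\end{assumption}

Write $\Delta_f=f(X_0)-f_*$. Our goal is the following statement.

\begin{theorem}[{He et al.~\cite[Theorem~1]{alada}}]\label{th:main}
Let Assumptions~\ref{as:lower}--\ref{as:smooth} hold, and run
\eqref{eq:first}--\eqref{eq:step} with $\eta_t=\eta(1-\beta_1^{t+1})$, where
$\eta>0$ is arbitrary. For every $T\ge1$,
\begin{equation}\label{eq:main}
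\begin{split}
  &\frac1T\sum_{t=0}^{T-1}\E[\|\nabla f(X_t)\|^2]\\
  &\qquad\le\frac{2\Gamma\Delta_f}{\eta T}
   +\frac{LmnG^2\Gamma}{\epsilon}\eta+\frac{\Gamma^2\Phi}{\epsilon},
\end{split}
\end{equation}
where $\Gamma=\sqrt{(2\sqrt{mn}G^2+\epsilon)/(1-\beta_2)}$ and
\[
  \Phi=mnG^2\left(\frac{8}{T(1-\beta_1)}
   +\frac{2L^2\eta^2}{(1-\beta_1)^2\epsilon}+1-\beta_1\right).
\]
\end{theorem}

We obtain it from a sharper bound. Define
\begin{gather*}
  \Gamma_0=\sqrt{\sqrt{mn}G^2+\epsilon},\qquad
  \kappa=\Gamma_0/\sqrt{\epsilon},\\
  \sigma^2=\sup_X\E_{\xi\sim\mathcal{D}}[\|\nabla F(X;\xi)-\nabla f(X)\|^2].
\end{gather*}

\begin{theorem}\label{th:sharp}
In the setting of Theorem~\ref{th:main}, suppose that
\begin{equation}\label{eq:small}
  L\Gamma_0\eta\le(1-\beta_1)\epsilon .
\end{equation}
Then
\begin{equation}\label{eq:sharp}
  \frac1T\sum_{t=0}^{T-1}\E[\|\nabla f(X_t)\|^2]
  \le\frac{2\Gamma_0\Delta_f}{\eta T}+\kappa(1-\beta_1)\sigma^2 .
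\end{equation}
\end{theorem}

Of the five terms that appear in \eqref{eq:main} once $\Phi$ is expanded, only the
first and the last have counterparts in \eqref{eq:sharp}. They account for the
initial gap and the sampling noise.

\begin{remark}[Role of the second decay parameter]
The bound \eqref{eq:main} diverges as $\beta_2\to1$, which He et al.\ suspected to
be an artifact of the analysis. Theorem~\ref{th:sharp} confirms this, since
neither \eqref{eq:small} nor \eqref{eq:sharp} involves $\beta_2$.
\end{remark}

Substituting the largest step-size allowed by \eqref{eq:small} into
\eqref{eq:sharp} gives a rate.

\begin{corollary}[Parameters tuned to the horizon]\label{co:rate}
In the setting of Theorem~\ref{th:main}, let $T\ge2$, $\beta_1=1-T^{-1/2}$ and
$\eta=\epsilon/(L\Gamma_0\sqrt T)$. Then
\[
  \frac1T\sum_{t=0}^{T-1}\E[\|\nabla f(X_t)\|^2]
  \le\frac{2\kappa^2L\Delta_f+\kappa\sigma^2}{\sqrt T}.
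\]
\end{corollary}

\begin{remark}[Number of iterations]
For any fixed $\epsilon>0$, a uniformly chosen iterate has expected gradient norm
at most $\delta$ after $\mathcal{O}(\delta^{-4})$ iterations. The count
in~\cite{alada} is $\mathcal{O}(\delta^{-5})$. The better order can also be
reached by the argument of~\cite{guo}, given Proposition~\ref{pr:range} below.
\end{remark}

\section{Proofs}
We use two standard facts. Integrating $\nabla f$ along a segment and applying
Assumption~\ref{as:smooth} gives
\begin{equation}\label{eq:taylor}
  f(X+D)\le f(X)+\langle\nabla f(X),D\rangle+\frac L2\|D\|^2 .
\end{equation}
Also, the squared mean and the variance of $\nabla F(X;\xi)$ add up to its second
moment, so Assumption~\ref{as:oracle} gives
\begin{equation}\label{eq:trivial}
  \|\nabla f(X)\|^2\le mnG^2,\qquad\sigma^2\le mnG^2 .
\end{equation}

\subsection{Range of the second moment estimate}
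The factorization enters the proof only here.

\begin{proposition}\label{pr:range}
Under Assumption~\ref{as:oracle}, $0\le\tilde U_t\le\sqrt{mn}G^2$ for all $t\ge1$.
\end{proposition}

\begin{proof}
If $Y_{t+1}=\beta Y_t+(1-\beta)Z_t$ with $\beta\in(0,1)$, then
$(Y_t-\beta^tY_0)/(1-\beta^t)$ is a convex combination of $Z_0,\dots,Z_{t-1}$.
Applied to $M_t$, this gives $\|\tilde M_t\|_\infty\le G$, and hence
$\|V_t\|\le\sqrt{mn}G^2$. By \eqref{eq:factors}, it also applies to $U_t$, with
$\beta=\beta_2$ and
\[
  Z_t=V_{t+1}\frac{q_tq_t^\top}{\|q_t\|^2+\epsilon}
  \quad\text{or}\quad
  Z_t=\frac{p_tp_t^\top}{\|p_t\|^2+\epsilon}V_{t+1}.
\]
Every entry of $U_0$ equals $v_0$, so $\tilde U_t$ is a convex combination of
these matrices. They are nonnegative, because $V_{t+1}\ge0$ and
\eqref{eq:factors} keeps $p_t,q_t\ge0$. Both fractions have norm below one, so
$\|Z_t\|_\infty\le\|Z_t\|\le\|V_{t+1}\|\le\sqrt{mn}G^2$.
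\end{proof}

\subsection{Descent of the quadratic model}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Put $S_t=\eta/\sqrt{\tilde U_{t+1}+\epsilon}$, $a=\eta/\Gamma_0$ and
$b=\eta/\sqrt\epsilon$. By the choice of $\eta_t$ and Proposition~\ref{pr:range},
\begin{equation}\label{eq:generic}
  X_{t+1}=X_t-S_t\odot M_{t+1},\qquad a\le S_t\le b .
\end{equation}
Define $c>0$ by $(b+c)\beta_1^2=c$. Then
\begin{equation}\label{eq:c}
  b+2c=\frac{1+\beta_1^2}{1-\beta_1^2}\,b\le\frac{b}{1-\beta_1}\le\frac{a}{Lb},
\end{equation}
where the last inequality is \eqref{eq:small}. Write $\nabla_t=\nabla f(X_t)$ and
\begin{align*}
  \Psi_t&=f(X_t)-c\langle\nabla_t,M_t\rangle+\frac c2\|M_t\|^2\\
        &=f(X_t)+\frac c2\|M_t-\nabla_t\|^2-\frac c2\|\nabla_t\|^2 .
\end{align*}
We have $\Psi_0=f(X_0)$. Since $Lc\le1$ by \eqref{eq:c}, inequality
\eqref{eq:taylor} gives $\Psi_t\ge f(X_t-cM_t)\ge f_*$. The momenta and the steps
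are bounded, so all expectations below are finite.

The step \eqref{eq:generic} has length at most $b\|M_{t+1}\|$. Hence, by
\eqref{eq:taylor} and Assumption~\ref{as:smooth},
\begin{gather*}
  f(X_{t+1})\le f(X_t)-\langle\nabla_t,S_t\odot M_{t+1}\rangle
     +\tfrac12Lb^2\|M_{t+1}\|^2,\\
  -c\langle\nabla_{t+1},M_{t+1}\rangle\le-c\langle\nabla_t,M_{t+1}\rangle
     +Lbc\|M_{t+1}\|^2 .
\end{gather*}
Add these two lines and then add $\frac c2\|M_{t+1}\|^2$ to both sides. Since
$Lb(b+2c)\le a\le S_t$ by \eqref{eq:c}, we obtain
\begin{equation}\label{eq:path}
\begin{split}
  &\Psi_{t+1}-f(X_t)\\
  &\quad\le\tfrac12\big\langle S_t+c,\;
      M_{t+1}^2-2\nabla_t\odot M_{t+1}\big\rangle\\
  &\quad=\tfrac12\big\langle S_t+c,\;
      (M_{t+1}-\nabla_t)^2-(\nabla_t)^2\big\rangle\\
  &\quad\le\frac{b+c}{2}\|M_{t+1}-\nabla_t\|^2-\frac{a+c}{2}\|\nabla_t\|^2 .
\end{split}
\end{equation}
This holds on every sample path, and its last line no longer contains $S_t$.

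Let $\E_t$ denote expectation given $\xi_0,\dots,\xi_{t-1}$, which determine $X_t$
and $M_t$. In the identity
\[
  M_{t+1}-\nabla_t=\beta_1(M_t-\nabla_t)+(1-\beta_1)(G_t-\nabla_t)
\]
the last term has conditional mean zero, so
\[
  \E_t[\|M_{t+1}-\nabla_t\|^2]
  \le\beta_1^2\|M_t-\nabla_t\|^2+(1-\beta_1)^2\sigma^2 .
\]
Apply $\E_t$ to \eqref{eq:path}. Using $(b+c)\beta_1^2=c$, the bound
$(b+c)(1-\beta_1)\le b$ from \eqref{eq:c}, and the second expression for $\Psi_t$,
we get
\begin{equation}\label{eq:one}
  \E_t[\Psi_{t+1}]\le\Psi_t-\frac a2\|\nabla_t\|^2+\frac b2(1-\beta_1)\sigma^2 .
\end{equation}
Take expectations, sum over $0\le t<T$, and divide by $aT/2$. As
$\Psi_0-\Psi_T\le\Delta_f$ and $b/a=\kappa$, this is \eqref{eq:sharp}.
\end{proof}

\subsection{Extension to all step-sizes}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Note that $\sqrt\epsilon\le\Gamma_0\le\Gamma$. If \eqref{eq:small} holds, then
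\eqref{eq:sharp} implies \eqref{eq:main}, because
$\kappa\le\kappa^2\le\Gamma^2/\epsilon$ and, by \eqref{eq:trivial},
$(1-\beta_1)\sigma^2\le\Phi$. If \eqref{eq:small} fails, the term of $\Phi$ that
contains $\eta$ already gives
\[
  \frac{\Gamma^2\Phi}{\epsilon}
  \ge2mnG^2\left(\frac{L\Gamma\eta}{(1-\beta_1)\epsilon}\right)^2>mnG^2,
\]
and \eqref{eq:main} follows from \eqref{eq:trivial}.
\end{proof}

\section{Related work}
The algorithm and Theorem~\ref{th:main} are due to He et al.~\cite{alada}. So is
the observation behind Proposition~\ref{pr:range}, that $U_t$ is a moving average
of projected matrices. The arXiv text of~\cite{alada} states the theorem without
proof, and we have not seen the supplement it mentions. We therefore compare our
proof with the general analyses that apply to the method.

The closest one is that of Guo et al.~\cite{guo}, who treat all updates of the
form \eqref{eq:generic}. The reduction to two-sided bounds on $S_t$ is theirs, and
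the weighted completion of the square in \eqref{eq:path} follows their descent
lemma. Their proof then needs the variance recursion of Wang, Fang and
Liu~\cite{wang} for $\|M_{t+1}-\nabla_t\|^2$, in which Young's inequality separates
the old error from the motion of the gradient. That recursion is summed, its
initial value is carried into the bound, and the sum is substituted into the
descent lemma. These steps are all absent here. In effect, the two recursions
of~\cite{guo} track $f$ plus a multiple of $\|M-\nabla f\|^2$. We subtract the same
multiple of $\|\nabla f\|^2$, which cancels both the initial error and the term
that is quadratic in the moving gradient. Another common route unrolls the momentum
error into a sum over past iterations~\cite{cutkosky}. Recent analyses of
preconditioned momentum methods likewise contain a separate estimate of this
error~\cite{fang,zhu}.

The cross term in \eqref{eq:model} is not new. Gadat, Panloup and
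Saadane~\cite[Sec.~3.1]{gadat} use a combination of $f$, $\|M\|^2$ and
$\langle\nabla f,M\rangle$ to prove almost sure convergence of the stochastic
heavy-ball method, and they trace the device to Haraux. Their setting has scalar
decreasing step-sizes and a coercive $C^2$ objective. Lyapunov functions evaluated
at an extrapolated point are also standard for momentum without
preconditioning~\cite{liu,mai}. What we add is the choice of weights in
\eqref{eq:model}, which absorbs a sample-dependent preconditioner in one step and
keeps $\Psi_0-\Psi_T\le\Delta_f$. Once \eqref{eq:one} is available, the argument
ends as that of Ghadimi and Lan~\cite{ghadimi} does for stochastic gradient
descent.

\section{Conclusion}
The convergence theorem for Alada follows from a range bound on its second moment
estimate and the single descent inequality \eqref{eq:one}. The same proof yields a
two-term bound that is free of $\beta_2$. The derivation of \eqref{eq:one} uses
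nothing about the preconditioner beyond \eqref{eq:generic}, so it applies to any
method with the same momentum and with entrywise step-sizes bounded above and away
from zero.

\end{document}
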